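# Temporal Aggregation without Sparsity in Stationary Mixed-Frequency Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions of a low-frequency response on many high-frequency lags are usually made estimable by assuming that the lag coefficients are sparse, smooth or constant over blocks. We show that none of this is needed when the response is a flow. We assume joint stationarity at the high frequency, lag windows spanning a bounded number of periods, and moment and mixing conditions. The shape of the coefficients and the collinearity of the lags are unrestricted. Consider $D$ series, $N$ lags in total and $T$ periods, with geometric mixing and $D\log N$ polynomially smaller than $T$. Least squares on aggregates learned from the covariates then has excess forecast risk of order $(D/T)^{1/2}$ for the period sum of a series with bounded spectral density, and $(D/T)^{3/4}$ for the double sum that approximates GDP growth. Neither rate involves the frequency mismatch, and both are minimax optimal when the mismatch is large. Once the mismatch exceeds $3T$, any estimator with at most $T$ distinct non-zero coefficients, including tree-based aggregation, is inconsistent in the worst case over the same class.

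**JEL-Classification.** C14, C22, C53, C55

## 1 Introduction

Many quarterly variables are forecast from daily or intra-daily data. With $D$ predictors observed $m$ times per period, one period of lags already contributes $Dm$ coefficients, while the response is observed only $T$ times. The unrestricted regression (Foroni et al., 2015) is therefore considered practical only for small $m$.

The standard remedy is to restrict the coefficients. MIDAS regressions use a parametric lag profile (Ghysels et al., 2004), and nonparametric and functional regressions use a smooth one (Breitung and Roling, 2015; Johannes, 2009). Babii et al. (2022) derive error bounds for profiles that are approximately sparse in a given dictionary, under an eigenvalue condition. Lee and Snudden (2026) obtain a parameter count that does not grow with $m$ for VARMA processes whose high-frequency state is observed or recoverable.

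Corillon et al. (2026) argue that the data should determine the temporal resolution of each predictor. Their StarTime estimator, which builds on Yan and Bien (2021), fuses adjacent lags along a temporal tree. Its error bound assumes that the true coefficients consist of a few tree blocks and that a compatibility condition holds. This leaves open why a few aggregates should suffice, how many are needed, and which ones they are.

In this paper, we answer these questions by using the aggregation that has already been applied to the *response*. A flow such as quarterly output is a moving sum of a latent high-frequency series, so it changes slowly from day to day. Under stationarity, its covariances with the lags of a predictor then change slowly across lags. This restricts $\Sigma\beta^0$, where $\Sigma$ is the covariance matrix of the lags, even when the coefficient vector $\beta^0$ is dense and erratic. The matrix $\Sigma$ can in turn be learned from the high-frequency sample.

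We measure the slowness of the response by an index $H$, which equals $1/2$ for flows and $3/2$ for their growth rates. We assume joint high-frequency stationarity, mixing on the time scale of the periods, and a bounded ratio of $p$th to second moments for some $p>4$. Our results are as follows.

1. There are $d$ aggregates, determined by the covariates alone, that reproduce the unrestricted forecast up to a squared error of order $(D/d)^{2H}$ (Theorem 1).
2. These aggregates can be estimated. Under geometric absolute regularity, with $D\log N$ polynomially smaller than $T$, our estimator has excess risk of order $(D/T)^{2H/(2H+1)}$. It needs only an upper bound on $H$ (Theorem 2 and Corollary 1).
3. No estimator improves on this rate when $m$ is at least of order $(T/D)^{1/(2H+1)}$ (Theorem 3).
4. Selecting among calendar blocks, or among the elements of a fixed dictionary, does not achieve it. For large $m\ge3T$, there are systems in our class in which the response is perfectly predictable, yet StarTime leaves a quarter of its variance unexplained (Theorem 4).

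To our knowledge, these are the first minimax forecast rates for mixed-frequency regressions that require neither structure in the lag coefficients nor an eigenvalue condition.

Our aggregates are a version of the slow features of Wiskott and Sejnowski (2002), which are related to the canonical components of Box and Tiao (1977). Regression on eigenfunctions learned without labels is analyzed by Lee and Izbicki (2016) and Johnson et al. (2023). The approximation bound of Johnson et al. assumes that the regression function is nearly invariant and is stated in terms of unknown eigenvalues. We need only the latent response to be slow, and we prove that the eigenvalues decay at a rate that depends on neither $m$ nor the conditioning of $\Sigma$. The proof applies a time–bandwidth count, in the spirit of Landau and Pollak (1962), to the innovations of the covariates.

Section 2 describes the model and the aggregates, and Section 3 defines the estimator. Section 4 states the results and Section 5 discusses their limits. The paper is theoretical, and all proofs are in Appendix A.

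## 2 Temporal Aggregation in Mixed-Frequency Regressions

### 2.1 The Mixed-Frequency Regression Model

Let $\tau\in\mathbb Z$ index high-frequency time, with $m$ time points per period. The covariates $x_\tau=(x_\tau^{[1]},\dots,x_\tau^{[D]})^\top$ are observed at every $\tau$. The vector $X_\tau\in\mathbb R^N$ collects $x^{[i]}_{\tau-j}$ for $0\le j<P_i$, where $P_i\ge1$ and $N=\sum_iP_i$.

We index the response $y_\tau$ by the forecast origin. For instance, $y_\tau$ may be output over the $m$ days after $\tau$, which is defined on every day but recorded only at the ends of quarters. We also allow $q\ge0$ low-frequency controls $w_\tau$, such as lags of the response. The sample consists of $X_\tau$ for $1\le\tau\le mT$ and $(w_{mt},y_{mt})$ for $1\le t\le T$.

All variables have mean zero, and the covariance matrix of $(X_\tau,w_\tau)$ is non-singular. The model is the linear projection

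$$
y_{mt}=\alpha^{0\top}w_{mt}+\beta^{0\top}X_{mt}+\varepsilon_{mt},\qquad t=1,\dots,T, \tag{1}
$$

so the error is only known to be uncorrelated with the regressors. We evaluate a forecast rule by its excess mean squared error at an independent draw,

$$
\mathcal R(\alpha,\beta)=\mathbb E(y_0-\alpha^\top w_0-\beta^\top X_0)^2-\mathbb E\varepsilon_0^2 .
$$

**Example 1 (Flows and Growth Rates).** Let $\zeta_\tau$ be a latent series with bounded spectral density, let $L$ be the lag operator, and set

$$
y_\tau=m^{1/2-\nu}(1+L+\dots+L^{m-1})^\nu\,\zeta_{\tau+h}. \tag{2}
$$

The factor $m^{1/2-\nu}$ keeps the variance bounded. The choice $h=0$ gives a nowcast and $h=m$ gives a forecast. For $\nu=1$ the response is a flow. For $\nu=2$ it has the triangular weights that link quarterly GDP growth to high-frequency growth (Mariano and Murasawa, 2003). The spectral density of $y_\tau$ is at most a constant times $m(1+m|\omega|)^{-2\nu}$.

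**Example 2 (Persistent Stocks).** A point-sampled response is also slow if it has bounded variance and $\mathbb E(y_{\tau+h}-y_\tau)^2\le C(h/m)^{2H}$ for $1\le h\le m$. This covers mean-reverting diffusions, with $H=1/2$, and rough processes, with $H<1/2$.

### 2.2 Temporal Aggregation with Slow Components

We call any linear combination $v^\top X_\tau$ an aggregate. We rank aggregates by the share of their variance that survives averaging over time. Fix an integer $r\ge1$ and define the averaging filter

$$
a(z)=\left(\frac{\sum_{j=0}^{m-1}e^{-j/m}z^j}{\sum_{j=0}^{m-1}e^{-j/m}}\right)^{r}.
$$

The sum in the numerator equals $(1-e^{-1}z^m)/(1-e^{-1/m}z)$. Hence, for positive constants that depend only on $r$,

$$
c(1+m|\omega|)^{-r}\le|a(e^{\mathrm i\omega})|\le C(1+m|\omega|)^{-r},\qquad|\omega|\le\pi. \tag{3}
$$

Put $\bar X_\tau=a(L)X_\tau$, $\Sigma=\mathbb EX_0X_0^\top$ and $\Sigma_a=\mathbb E\bar X_0\bar X_0^\top$. The *slow aggregates* are $v_j^\top X_\tau$, where the $\Sigma$-orthonormal vectors $v_j$ solve

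$$
\Sigma_av_j=\lambda_j\Sigma v_j,\qquad\lambda_1\ge\dots\ge\lambda_N. \tag{4}
$$

The weights $v_j$ need not be smooth. They may, for example, use one series to cancel the fast movements of another.

## 3 Estimation with Slow Aggregates

### 3.1 Estimator

Let $n=\lfloor T/6\rfloor\ge r$. We use three folds, consisting of the periods in $(n,2n]$, $(3n,4n]$ and $(5n,6n]$. The gaps between them simplify the analysis.

*Step 1.* Compute

$$
\hat\Sigma=\frac1{mn}\sum_{mn<\tau\le2mn}X_\tau X_\tau^\top,\qquad
\hat\Sigma_a=\frac1{mn}\sum_{mn<\tau\le2mn}\bar X_\tau\bar X_\tau^\top .
$$

These sums run over all overlapping lag windows in the first fold. Solve (4) with these matrices to obtain $\hat v_1,\dots,\hat v_N$. If $\hat\Sigma$ is singular, take any basis.

*Step 2.* For every power of two $d\in[1,T]$, regress $y_{mt}$ on $w_{mt}$ and $\hat v_j^\top X_{mt}$, $j\le\min(d,N)$, by OLS on the second fold.

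*Step 3.* Regress $y_{mt}$ on the resulting forecasts by OLS on the third fold, as in Granger and Ramanathan (1984).

Singular regressions use the minimum-norm solution. The combined forecast is linear in $(w_\tau,X_\tau)$, and we denote its coefficients by $(\hat\alpha,\hat\beta)$.

### 3.2 Tuning Parameters

The only choice is the filter order $r$, which must exceed $H$. Thus $r=2$ covers both flows and their growth rates. Step 3 adapts to the appropriate number of aggregates. The computation consists of one generalized eigenvalue problem and $O(\log T)$ regressions.

## 4 Theoretical Properties

We write $\|v\|$ for the Euclidean norm, $\|v\|_S^2=v^\top Sv$, and $\|U\|_{L_s}=(\mathbb E|U|^s)^{1/s}$. Let $z_\tau=(X_\tau^\top,w_\tau^\top,y_\tau)^\top$. The strong mixing and absolute regularity coefficients between $\sigma(z_\tau:\tau\le0)$ and $\sigma(z_\tau:\tau\ge\ell)$ are $\mu_\alpha(\ell)$ and $\mu_\beta(\ell)$.

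Positive constants $c,C,C_0$ depend only on $r$ and on the constants $K,p,\theta,H$ below. In particular, they do not depend on $m$, $N$, $D$, $T$ or $\Sigma$.

**Assumption 1 (Dependence and Moments).** The process $z_\tau$ is strictly stationary. For some $K\ge1$, $p>4$ and $\theta>\max\{2r,\,p/(p-4)\}$:

(i) every finite linear combination $U$ of entries of the $z_\tau$, $\tau\in\mathbb Z$, satisfies $\|U\|_{L_p}\le K\|U\|_{L_2}$;

(ii) $\mu_\alpha(jm)\le Kj^{-\theta}$ for all $j\ge1$.

Part (i) holds for Gaussian processes. By Burkholder's inequality, it also holds for linear processes driven by standardized martingale differences whose unit linear combinations have bounded $p$th moments. Heavy tails and conditional heteroskedasticity are thus allowed.

Part (ii) measures memory in periods, so it permits high-frequency autoregressive roots such as $1-1/m$. Because it applies to the lag vector, it is a condition for lag windows that span a bounded number of periods. Both parts are unchanged by invertible linear transformations of $X_\tau$.

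**Assumption 2 (Slow Response).** We have $\mathbb Ey_0^2\le K$. There is a mean-zero process $u_\tau$, jointly weakly stationary with $X_\tau$, such that $\mathbb E[X_0u_0]=\mathbb E[X_0(y_0-\alpha^{0\top}w_0)]$ and whose spectral measure $F_u$ satisfies

$$
F_u\{\omega\in[-\pi,\pi]:|\omega|\ge k/m\}\le K(1+k)^{-2H}\qquad\text{for all }k\ge0.
$$

Without controls we can take $u=y$, and the assumption then concerns the response alone. Example 1 satisfies it with $H=\nu-1/2$. Example 2 satisfies it as well, as one sees by averaging $1-\cos(h\omega)$ over $1\le h\le\lceil m/k\rceil$ for $k\ge1$. If the controls are also slow and $\|\alpha^0\|_1$ is bounded, we can take $u=y-\alpha^{0\top}w$. Measurement error that is uncorrelated with $X_\tau$ can be left out of $u$.

Our first result shows that these assumptions imply an aggregation structure.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $0<H<r$. For every $1\le d\le N$,*

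$$
\lambda_d\le C(D/d)^{2r}\qquad\text{and}\qquad\min_{\beta\in\operatorname{span}(v_1,\dots,v_d)}\mathcal R(\alpha^0,\beta)\le C(D/d)^{2H}.
$$

Since (4) does not involve the response, the same aggregates serve all responses and horizons that satisfy the assumptions. The next result accounts for estimation.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $0<H<r$. Let $\delta\in(0,1/2]$, and let $g\ge r$ and $d\ge D$ be integers such that*

$$
T\mu_\beta(gm)\le\delta g,\qquad T\ge C_0\,g\big\{D\log(N/\delta)+(d+q+\log T)\log(T/\delta)\big\}, \tag{5}
$$

*where $C_0$ is sufficiently large. Then, with probability at least $1-C\delta$,*

$$
\mathcal R(\hat\alpha,\hat\beta)\le\frac C\delta\left\{\Big(\frac Dd\Big)^{2H}\mathbb 1\{d<N\}+\frac{d+q+Dg+\log T}{T}\right\}. \tag{6}
$$

The integer $g$ is a number of periods after which dependence is negligible. The estimator uses neither $g$ nor $d$. The bound (6) does not grow with the number of lags, which enters (5) only through its logarithm.

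**Corollary 1.** *Let $T\to\infty$, with $m$, $N$ and the law of the process depending on $T$. Let Assumptions 1 and 2 hold with fixed constants and $0<H<r$. Suppose that either*

*(i) $\mu_\beta(jm)\le KD^Ke^{-j/K}$ for all $j\ge1$, $q\le KD$, and $D\log(eN)\le T^{1-\eta}$ for a fixed $\eta>0$; or*

*(ii) $\mu_\beta(jm)\le Kj^{-\theta}$ for all $j\ge1$, $\theta>1/(2H)$, $D$ and $q$ are fixed, and $\log N\le T^{2H/(2H+1)}$.*

*Then, uniformly over such processes,*

$$
\mathcal R(\hat\alpha,\hat\beta)=O_p\big((D/T)^{2H/(2H+1)}\big).
$$

The rate is attained with about $(T/D)^{1/(2H+1)}$ aggregates per series. This is $(T/D)^{1/2}$ for a flow and $(T/D)^{1/4}$ for its growth rate, whether the covariates are recorded daily or by the second. The rate cannot be improved, even when the law of the covariates is known.

**Theorem 3.** *Fix $0\le H<r$ and let $K$ be sufficiently large. Let $m\ge8r+4$, $T\ge D$, $P_i=m$ and $q=0$. For every estimator $\tilde\beta$ there is a Gaussian system satisfying Assumptions 1 and 2, with standard white noise covariates and $\mu_\beta(m)=0$, such that*

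$$
\mathbb P\left(\mathcal R(\tilde\beta)\ge c\min\left\{\Big(\frac DT\Big)^{2H/(2H+1)},\ \frac NT\right\}\right)\ge\frac17 .
$$

*If $H=\nu-1/2$ for an integer $\nu\ge1$, the same bound holds over responses of the exact form (2), with $P_i=(\nu+1)m$ and $\mu_\beta((\nu+1)m)=0$.*

For $H=0$, Assumption 2 only bounds variances, and the lower bound is the familiar $\min(1,N/T)$. Stationarity alone therefore does not remove the curse of dimensionality, whereas any positive degree of slowness does.

Finally, we ask whether the aggregates could be selected from a collection specified in advance.

**Theorem 4.** *Fix $0<H<r$ and let $K$ be sufficiently large. Let $m\ge6$, $D=2$, $P_1=P_2=m$, $q=0$ and $\Lambda\ge2$. Let $\mathfrak V$ be any family of at most $\Lambda^m$ subspaces of $\mathbb R^{2m}$, each of dimension at most $m/3$. There is a Gaussian system satisfying Assumptions 1 and 2 with the following properties.*

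*(i) The response has the form (2) with $\nu=\lceil H+1/2\rceil$, and $\mu_\beta((\nu+1)m)=0$.*

*(ii) We have $\mathbb Ey_0^2=1$ and $\varepsilon_0=0$, and the condition number of $\Sigma$ is at most $C\Lambda^4m$.*

*(iii) We have $\mathcal R(\beta)>1/4$ for every $V\in\mathfrak V$ and every $\beta\in V$.*

An Almon or Legendre dictionary with at most $m/3$ elements in total spans a single subspace. Vectors with at most $m/3$ non-zero entries, or with at most $m/3$ contiguous blocks, are covered by $\Lambda=4$. Vectors with at most $m/3$ distinct non-zero values are covered by $\Lambda=m^2$.

The tuning rule in Section 3.3 of Corillon et al. (2026) rejects fits with more than $T$ distinct non-zero values. For $m\ge3T$, Simple and Post StarTime therefore have worst-case excess risk above $1/4$, whatever trees are used. Corollary 1 applies to the same systems, for example with $m=3T$, and gives the rate $T^{-2H/(2H+1)}$. This comparison is a worst case. It does not say that tree-based aggregation performs poorly when the coefficients do follow a tree.

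**Remark 1.** The compatibility condition of Corillon et al. (2026, Assumption 3) cannot hold as stated when the active set $S_0$ contains a node that is not a leaf. In their notation, let $\gamma$ equal $1$ at that node, $-1$ at its children and $0$ elsewhere, so that $A\gamma=0$. If $n'$ leaves descend from the inactive children, then $\|w(\gamma)_{S_0^c}\|_1\le2n'$ and $\|w(\gamma)_{S_0}\|_1\ge n'+1$. Thus $\gamma$ lies in their cone and forces the compatibility constant to be zero. Our results do not rely on their bound.

## 5 Conclusion

In a stationary, mixing system, a slow response suffices to make the unrestricted mixed-frequency regression learnable with far more lags than observations. For large mismatches, the optimal rate is determined by the number of series, the number of periods and the slowness of the response. The aggregates that attain it are adapted to the dynamics of the covariates, and calendar blocks cannot replace them in general.

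Three restrictions deserve further study. We require $D$ to be small relative to $T$, which Theorem 3 shows to be necessary without further structure such as sparsity across series. Our stationarity assumption excludes calendar effects within a period. Finally, our mixing conditions exclude long memory and do not cover all near-epoch dependent processes.

## Appendix A: Theory

### A.1 Preliminary Results

We use three published results.

**(R1)** (Davydov, 1968.) If $U$ and $V$ are functions of the process on time sets that follow each other at distance at least $\ell$, and $s>2$, then $|\operatorname{Cov}(U,V)|\le12\,\mu_\alpha(\ell)^{1-2/s}\|U\|_{L_s}\|V\|_{L_s}$.

**(R2)** (Yu, 1994.) The joint law of $B$ successive blocks of the process, at distances of at least $\ell$, is within $(B-1)\mu_\beta(\ell)$ in total variation of the product of their marginal laws.

**(R3)** (Tropp, 2012, Section 3.) If $Y_b$ are independent symmetric $k\times k$ matrices with $\mathbb Ee^{sY_b}\preceq e^{c_b}I$ for some $s>0$, then $\mathbb P(\lambda_{\max}(\sum_bY_b)\ge t)\le k\exp(-st+\sum_bc_b)$.

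Throughout this subsection, Assumptions 1 and 2 hold with $0<H<r$. By Fatou's lemma, Assumption 1(i) extends to the $L_2$-closure of the linear combinations. Any $U,V$ in this closure therefore satisfy

$$
\mathbb EU^2V^2\le K^4\,\mathbb EU^2\,\mathbb EV^2. \tag{7}
$$

Write $Z_\tau=\Sigma^{-1/2}X_\tau$ and $\Gamma=\Sigma^{-1/2}\Sigma_a\Sigma^{-1/2}$. The eigenvalues of $\Gamma$ are the $\lambda_j$ in (4).

**Lemma 1 (Innovation Representation).** *There is a weak white noise $\xi_\tau$ of dimension $D'\le D$, with identity covariance and entries in the closed linear span of the covariates, such that $Z_\tau=\sum_{i\ge0}\Psi_i\xi_{\tau-i}$ and*

$$
\rho_j:=\Big\|\sum_{i\ge jm}\Psi_i\Psi_i^\top\Big\|_{\mathrm{op}}^{1/2}\le C(1+j)^{-\theta/2},\qquad j\ge0.
$$

*Proof.* Let $\mathcal H_\tau$ be the closed linear span of the entries of $x_s$, $s\le\tau$. The space $\mathcal H_\tau\ominus\mathcal H_{\tau-1}$ has dimension $D'\le D$. Choose an orthonormal basis $\xi_0$ for $\tau=0$ and shift it in time to obtain $\xi_\tau$.

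Fix a unit vector $v$ and $j\ge1$, and let $V$ be the projection of $v^\top Z_0$ on $\mathcal H_{-jm}$. By (R1) with $s=4$,

$$
\|V\|_{L_2}^2=\operatorname{Cov}(V,v^\top Z_0)\le12K^2\mu_\alpha(jm)^{1/2}\|V\|_{L_2}.
$$

Thus $\|V\|_{L_2}\le Cj^{-\theta/2}\to0$, so the Wold decomposition of $Z_0$ has no deterministic part. Moreover, $\|V\|_{L_2}^2=\sum_{i\ge jm}\|\Psi_i^\top v\|^2$, which bounds $\rho_j$. Finally, $\rho_0=1$. ∎

**Lemma 2 (Eigenvalue Decay).** *We have $\lambda_j\le C(D/j)^{2r}$ for all $j\le N$.*

*Proof.* Let $\psi(v)=(\Psi_i^\top v)_{i\ge0}$. Then $v^\top\Gamma v=\|a*\psi(v)\|_{\ell_2}^2$, so $\lambda_j^{1/2}$ is the $j$th singular value of the operator $G:v\mapsto a*\psi(v)$.

For $l\ge0$, let $I_l=[(2^l-1)m,(2^{l+1}-1)m)$. Write $G=\sum_lG_l$, where $G_lv=a*(\psi(v)\mathbb 1_{I_l})$. By Lemma 1, the map $v\mapsto\psi(v)\mathbb 1_{I_l}$ has norm at most $C2^{-l\theta/2}$.

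The filter $a$ has degree below $rm$. On sequences supported in $I_l$, convolution with $a$ can therefore be identified with cyclic convolution of length $n_l=(2^l+r)m$. The singular values of this cyclic convolution are indexed by the integers $-n_l/2<h\le n_l/2$ and have multiplicity $D'$. By (3), they satisfy

$$
|a(e^{2\pi\mathrm ih/n_l})|\le C(1+2^{-l}|h|)^{-r}\le C\Big(\frac{2^l}{1+|h|}\Big)^r.
$$

For any real $t>0$, retaining the frequencies $|h|<\lfloor t\rfloor$ gives an approximation of rank at most $2Dt$ with error at most $C(2^l/t)^r$.

Choose $\eta>0$ with $r(1+\eta)<\theta/2$. Given $k>0$, use $t=k2^{-\eta l}$ on $I_l$. Summing over $l$, we approximate $G$ by an operator of rank at most $C_1Dk$, where $C_1=2/(1-2^{-\eta})$, with error at most

$$
Ck^{-r}\sum_{l\ge0}2^{l\{r(1+\eta)-\theta/2\}}\le Ck^{-r}.
$$

For $k=j/(2C_1D)$ the rank is less than $j$, which proves the claim. ∎

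**Lemma 3 (Signal Splitting).** *For every $k\ge1$ there is a non-random vector $\beta_k$ such that*

$$
\|\beta_k\|_\Sigma^2\le K,\qquad\|\beta^0-\beta_k\|_\Sigma^2\le Kk^{-2H},\qquad|v^\top\Sigma\beta_k|\le Ck^{r-H}\|v\|_{\Sigma_a}\quad\text{for all }v.
$$

*Proof.* The normal equations of (1) give $\Sigma\beta^0=\mathbb E[X_0u_0]$. Let $u^{(k)}$ be the component of $u$ at frequencies $|\omega|<k/m$, and put $\beta_k=\Sigma^{-1}\mathbb E[X_0u_0^{(k)}]$. Then $\beta_k^\top X_0$ and $(\beta^0-\beta_k)^\top X_0$ are the projections of $u_0^{(k)}$ and $u_0-u_0^{(k)}$ on $X_0$. Projection does not increase variance, which gives the first two bounds.

Let $F_v$ be the spectral measure of $v^\top X_\tau$. The Cauchy–Schwarz inequality for the cross-spectral measure of $v^\top X_\tau$ and $u_\tau$ gives

$$
|v^\top\Sigma\beta_k|^2\le\int|a(e^{\mathrm i\omega})|^2\,dF_v\cdot\int_{|\omega|<k/m}|a(e^{\mathrm i\omega})|^{-2}\,dF_u .
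$$

The first factor equals $\|v\|_{\Sigma_a}^2$. The set $\{2^l\le1+m|\omega|<2^{l+1}\}$ has $F_u$-measure at most $K2^{-2Hl}$. By (3), the second factor is therefore at most $C\sum_{1\le2^l\le2k}2^{2l(r-H)}\le Ck^{2(r-H)}$. ∎

**Lemma 4 (Approximation).** *Let $S\succeq\Sigma/2$ and $S_a\succeq\Sigma_a/2$ be symmetric. Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_N$ be the eigenvalues of the problem $S_av=\lambda Sv$. For $d<N$, let $V_d$ be the span of the first $d$ vectors of a corresponding $S$-orthonormal eigenbasis. For every $k\ge1$,*

$$
\min_{\beta\in V_d}\|\beta-\beta^0\|_\Sigma^2\le C\left\{k^{-2H}+k^{2(r-H)}\tilde\lambda_{d+1}+\|\Sigma^{-1/2}(S-\Sigma)\beta_k\|^2\right\}.
$$

*Proof.* Put $b=S^{-1}\Sigma\beta_k$. Since $\Sigma^{1/2}S^{-1}\Sigma^{1/2}\preceq2I$,

$$
\|b-\beta_k\|_\Sigma\le2\|\Sigma^{-1/2}(S-\Sigma)\beta_k\|.
$$

Write $b=b_1+b_2$, where $b_1$ is the $S$-orthogonal projection of $b$ on $V_d$. Then $\|b_2\|_{S_a}^2\le\tilde\lambda_{d+1}\|b_2\|_S^2$. By Lemma 3,

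$$
\|b_2\|_S^2=b_2^\top Sb=b_2^\top\Sigma\beta_k\le Ck^{r-H}\|b_2\|_{\Sigma_a}\le Ck^{r-H}(2\tilde\lambda_{d+1})^{1/2}\|b_2\|_S.
$$

Hence $\|b_2\|_\Sigma^2\le2\|b_2\|_S^2\le Ck^{2(r-H)}\tilde\lambda_{d+1}$. The claim follows from $\beta^0-b_1=(\beta^0-\beta_k)+(\beta_k-b)+b_2$. ∎

Lemma 4 needs only lower bounds on the two matrices, an upper bound on one eigenvalue, and accuracy in one fixed direction. This is why few moments suffice. The next lemma shows that the fluctuations of an average over overlapping windows are governed by $D$ and not by $N$.

**Lemma 5 (Overlapping Windows).** *For $\ell\ge m$, the matrix $M=\ell^{-1}\sum_{\tau=1}^\ell Z_\tau Z_\tau^\top$ satisfies $\mathbb EM^2\preceq CD\,I$. The same holds with $\Sigma_a^{-1/2}\bar X_\tau$ in place of $Z_\tau$.*

*Proof.* Fix a unit vector $v$ and put $s_\tau=v^\top Z_\tau$. By Lemma 1,

$$
\ell Mv=\sum_{i\ge0}\Psi_iQ_i,\qquad Q_i=\sum_{\tau=1}^\ell\xi_{\tau-i}s_\tau,
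$$

where the series converges in $L_2$ by (7). For $J_j=[j\ell,(j+1)\ell)$, the inequality $\ell\ge m$ gives

$$
\Big\|\sum_{i\in J_j}\Psi_iQ_i\Big\|^2\le\rho_j^2\sum_{i\in J_j}\|Q_i\|^2.
$$

As $i$ ranges over $J_j$ and $\tau$ over $1,\dots,\ell$, the difference $\tau-i$ ranges over an interval $E_j$ of $2\ell-1$ integers. Define

$$
\hat s(\omega)=\sum_{\tau=1}^\ell s_\tau e^{\mathrm i\tau\omega},\qquad\hat\xi(\omega)=\sum_{t\in E_j}\xi_te^{-\mathrm it\omega}.
$$

The vectors $Q_i$, $i\in J_j$, are Fourier coefficients of $\hat s\hat\xi$. We have $\mathbb E\|\hat\xi(\omega)\|^2\le2\ell D$ for every $\omega$, and $(2\pi)^{-1}\int\mathbb E|\hat s|^2=\ell$. Bessel's inequality and (7), applied to real and imaginary parts, give

$$
\mathbb E\sum_{i\in J_j}\|Q_i\|^2\le\frac1{2\pi}\int_{-\pi}^\pi\mathbb E\big[|\hat s|^2\|\hat\xi\|^2\big]\,d\omega\le2K^4D\ell^2.
$$

Since $\theta>2$, Minkowski's inequality yields $(\mathbb E\|Mv\|^2)^{1/2}\le(2K^4D)^{1/2}\sum_j\rho_j\le C\sqrt D$.

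For the second claim, $\Sigma_a$ is non-singular by (3), and $\bar X_\tau$ is the lag vector of the $D$-dimensional process $a(L)x_\tau$. It inherits Assumption 1(i). For $j>r$, its mixing coefficient at distance $jm$ is at most $\mu_\alpha((j-r)m)$. Lemma 1 and the argument above therefore apply to it. ∎

For the last two lemmas, take $\delta$ and $g$ as in Theorem 2. Divide a fold into $B=\lfloor n/(2g)\rfloor\ge cT/g$ consecutive runs of periods, with lengths differing by at most one. Each run contains at least $2g$ periods, and its share $\pi_b$ of the fold is at most $2/B$.

**Lemma 6 (Concentration).** *Let $M_b$ be a positive semidefinite $k\times k$ matrix determined by run $b$ and the $r$ periods before it. Suppose that $\mathbb EM_b=I$ and $\mathbb EM_b^2\preceq\sigma^2I$, and put $\hat M=\sum_b\pi_bM_b$.*

*(i) If $B\ge64\sigma^2\log(k/\delta)$, then $\hat M\succeq I/2$ with probability at least $1-4\delta$.*

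*(ii) For fixed $v$, $\|(\hat M-I)v\|^2\le8\sigma^2\|v\|^2/(B\delta)$ with probability at least $1-4\delta$.*

*Proof.* Matrices whose indices have the same parity depend on blocks at distance at least $gm$. By (R2) and (5), each parity class can be treated as independent at a cost of $B\mu_\beta(gm)\le\delta$ in probability.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, for $s>0$,

$$
\mathbb Ee^{s\pi_b(I-M_b)}\preceq e^{s\pi_b}\big(1-s\pi_b+s^2\pi_b^2\sigma^2/2\big)I\preceq e^{s^2\pi_b^2\sigma^2/2}I.
$$

Apply (R3) with $s=B/(8\sigma^2)$ and use $\sum_b\pi_b^2\le2/B$. Within one class, the largest eigenvalue of $\sum\pi_b(I-M_b)$ exceeds $1/4$ with probability at most $ke^{-B/(64\sigma^2)}\le\delta$. Adding the two classes proves (i).

Within one class, independence also gives $\mathbb E\|\sum\pi_b(M_b-I)v\|^2\le2\sigma^2\|v\|^2/B$. Markov's inequality and the triangle inequality prove (ii). ∎

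**Lemma 7 (Least Squares).** *Let $\mathcal V$ be a non-random space of linear forms in $(w_\tau,X_\tau)$ of dimension at most $k$, and let $\hat f$ be the OLS fit in $\mathcal V$ on one fold. If $T\ge Cgk\log(k/\delta)$, then with probability at least $1-5\delta$,*

$$
\mathcal R(\hat f)\le\min_{f\in\mathcal V}\mathcal R(f)+\frac{Ck}{T\delta}.
$$

*Proof.* Let $U_t$ collect an $L_2$-orthonormal basis of $\mathcal V$, evaluated at time $mt$. Let $\tilde\varepsilon_t$ be the error in the population projection of $y_{mt}$ on $U_t$, and put $\hat M=n^{-1}\sum_tU_tU_t^\top$. When $\hat M$ is non-singular, orthogonality gives

$$
\mathcal R(\hat f)-\min_{f\in\mathcal V}\mathcal R(f)=\Big\|\hat M^{-1}\frac1n\sum_tU_t\tilde\varepsilon_t\Big\|^2.
$$

Let $M_b$ be the average of $U_tU_t^\top$ over run $b$. For a unit vector $v$, convexity and (7) give $\mathbb E\|M_bv\|^2\le\mathbb E[\|U_t\|^2(v^\top U_t)^2]\le K^4k$. By Lemma 6(i), $\hat M\succeq I/2$ with probability at least $1-4\delta$.

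Since $\mathbb E\tilde\varepsilon_t^2\le K$, each coordinate of $U_t\tilde\varepsilon_t$ has mean zero and $L_{p/2}$-norm at most $C$. By (R1), its autocovariance at lag $j$ is at most $Cj^{-\theta(1-4/p)}$ in absolute value, which is summable. Hence $\mathbb E\|n^{-1}\sum_tU_t\tilde\varepsilon_t\|^2\le Ck/T$, and Markov's inequality completes the proof. ∎

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** The first bound is Lemma 2. For the second, note that $\mathcal R(\alpha^0,\beta)=\|\beta-\beta^0\|_\Sigma^2$. The case $d=N$ is trivial. If $d<D$, take $\beta=0$ and use $\|\beta^0\|_\Sigma^2\le\mathbb Eu_0^2\le K$. Otherwise, apply Lemma 4 with $S=\Sigma$, $S_a=\Sigma_a$ and $k=d/D$, and use $\lambda_{d+1}\le Ck^{-2r}$. ∎

**Proof of Theorem 2.** By (R2), the data used in the three steps can be treated as independent at a cost of $2\mu_\beta(nm)\le2\mu_\beta(gm)\le2\delta$ in probability. Let $d'$ be the power of two in $[d,2d)$. By (5), $d'+q\le T$. Let $\hat V$ be the span of $\hat v_j$, $j\le\min(d',N)$.

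*First fold.* Lemmas 5 and 6(i), with $\sigma^2=CD$, show that with probability at least $1-8\delta$,

$$
\hat\Sigma\succeq\Sigma/2,\qquad\hat\Sigma_a\succeq\Sigma_a/2. \tag{8}
$$

If $d'\ge N$, then $\hat V=\mathbb R^N$ contains $\beta^0$. Suppose now that $d'<N$, and put $k=d'/D$. Lemma 6(ii) with $v=\Sigma^{1/2}\beta_k$ gives, with probability at least $1-4\delta$,

$$
\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\beta_k\|^2\le\frac{CDg}{T\delta}. \tag{9}
$$

Next we bound the sample eigenvalue $\hat\lambda_{d'+1}$ from Step 1. Let $\tilde\Gamma=\Sigma^{-1/2}\hat\Sigma_a\Sigma^{-1/2}$, so that $\mathbb E\tilde\Gamma=\Gamma$. Let $\Pi$ project on the orthogonal complement of the first $\lfloor d'/2\rfloor$ eigenvectors of $\Gamma$. On the event (8), the Courant–Fischer theorem and eigenvalue interlacing give

$$
\hat\lambda_{d'+1}\le2\lambda_{d'+1}(\tilde\Gamma)\le2\lambda_{d'+1-\lfloor d'/2\rfloor}(\Pi\tilde\Gamma\Pi)\le\frac4{d'}\operatorname{tr}(\Pi\tilde\Gamma\Pi).
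$$

By Lemma 2, the trace has expectation $\sum_{j>\lfloor d'/2\rfloor}\lambda_j\le Cd'k^{-2r}$. Thus, on (8) and outside a further event of probability $\delta$, we have $\hat\lambda_{d'+1}\le Ck^{-2r}/\delta$. Combining this with (9) and Lemma 4 gives, in both cases for $d'$,

$$
\min_{\beta\in\hat V}\mathcal R(\alpha^0,\beta)\le\frac C\delta\left\{\Big(\frac Dd\Big)^{2H}\mathbb 1\{d<N\}+\frac{Dg}T\right\}. \tag{10}
$$

*Second fold.* Condition on the first fold. The regression indexed by $d'$ has at most $q+2d$ regressors, so Lemma 7 applies by (5). With conditional probability at least $1-5\delta$, its excess risk exceeds the left-hand side of (10) by at most $C(q+d)/(T\delta)$.

*Third fold.* Condition on the first two folds. The forecasts from Step 2 span a space of dimension at most $1+\log_2T$, which contains the forecast just analyzed. A second application of Lemma 7 adds at most $C\log T/(T\delta)$. Summing the three bounds and the failure probabilities proves (6). ∎

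**Proof of Corollary 1.** Fix $\delta$ and take $d=\lceil D(T/D)^{1/(2H+1)}\rceil$. Both $(D/d)^{2H}$ and $d/T$ are then at most $2(D/T)^{2H/(2H+1)}$.

In case (i), take $g=\lceil C\log T\rceil$ with $C$ large enough that $T\mu_\beta(gm)\to0$, which is possible because $D\le T$. The ratios $T/(D\log(eN))$, $T/d$ and $d/D$ all grow at least as fast as a positive power of $T$. Hence (5) holds for large $T$, and $q+Dg+\log T=O(d)$.

In case (ii), we have $\theta>\max\{2H,1/(2H)\}$. We can therefore take $g=\lceil T^\gamma\rceil$ with

$$
\frac1{\theta+1}<\gamma<\frac{\min(1,2H)}{2H+1}.
$$

Then $T\mu_\beta(gm)/g\to0$, $g\log N=o(T)$, $gd\log T=o(T)$ and $g=O(d)$. In both cases, the claim follows from (6). ∎

**Proof of Theorem 3.** We use Assouad's method (see Tsybakov, 2009, Chapter 2).

*Construction.* Put

$$
k=\left\lfloor\min\left\{(T/D)^{1/(2H+1)},\ \frac m{8r+4}\right\}\right\rfloor\ge1,\qquad\omega_l=\frac{2\pi(2r+1)l}m,
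$$

and let $W_j=\sin^{2r}(\pi j/m)$ for $0\le j<m$. For $0\le l\le k$, let $\phi_l\in\mathbb R^m$ be the unit vector proportional to $(W_j\cos(\omega_lj))_j$. Its discrete Fourier transform is supported on the integers within distance $r$ of $\pm(2r+1)l$. These sets are disjoint modulo $m$. The $\phi_l$ are therefore orthonormal, and their normalizing factors are of order $m^{-1/2}$.

Let $x_\tau$ and $e_\tau$ be independent standard Gaussian white noises of dimensions $D$ and $1$. For $s\in\{-1,1\}^{D\times k}$, define

$$
\beta_s^{[i]}=\frac1{2\sqrt T}\sum_{l=1}^ks_{il}\phi_l,\qquad y_\tau=\beta_s^\top X_\tau+\sum_{j=0}^{m-1}\phi_{0,j}e_{\tau-j}.
$$

Then $\Sigma=I$, $\mu_\beta(m)=0$ and Assumption 1 holds. The errors at the times $mt$ are independent standard normal variables, independent of the covariates.

*Verification of Assumption 2.* The function $t\mapsto\sin^{2r}(\pi t)\mathbb 1_{[0,1]}(t)$ has a Lipschitz derivative of order $2r-1$. The differences of order $2r$ of $W_j$, extended by zero, are therefore $O(m^{-2r})$. Summation by parts gives

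$$
\Big|\sum_jW_je^{\mathrm ij\omega}\Big|\le Cm(1+m|\omega|)^{-2r},\qquad|\omega|\le\pi.
$$

The transfer function $\hat\phi_l$ of $\phi_l$ is a sum of two translates of this transform, centered at $\pm\omega_l$ and scaled by a factor of order $m^{-1/2}$. The centers are at least $1/m$ apart, so $\sum_l|\hat\phi_l|\le C\sqrt m$ everywhere. For $|\omega|\ge2\omega_k$, all centers are at circular distance at least $|\omega|/2$ from $\omega$. Since $H+1/2\le2r$, these two facts give

$$
\sum_{l=1}^k|\hat\phi_l(\omega)|\le C\sqrt m\,(1+m|\omega|/k)^{-2r}\le C\sqrt m\,k^{H+1/2}(1+m|\omega|)^{-H-1/2}.
$$

Because $Dk^{2H+1}\le T$, the spectral density of $y$ satisfies

$$
f_y(\omega)\le Cm(1+m|\omega|)^{-2H-1}, \tag{11}
$$

with $C$ depending only on $r$ and $H$. For $H>0$, integrating (11) gives Assumption 2 with $u=y$. For $H=0$, it suffices that $\mathbb Ey_0^2=1+Dk/(4T)\le2$.

*Testing bound.* Allow the estimator to observe the whole path of $x$. Two sign arrays that differ in one entry give laws with Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

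Estimate $s_{il}$ by the sign of $\phi_l^\top\tilde\beta^{[i]}$, breaking ties arbitrarily. Under the uniform prior, each sign is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. Each wrong sign contributes at least $1/(4T)$ to $\mathcal R(\tilde\beta)=\|\tilde\beta-\beta_s\|^2$. Hence, for some $s$, we have $\mathcal R(\tilde\beta)\ge Dk/(32T)$ with probability at least $1/7$. This is the first claim.

*Exact flows.* Let $H=\nu-1/2$ and carry out the construction with $T+\nu$ periods. Put

$$
y'_\tau=(1-L^m)^\nu y_\tau,\qquad\zeta_\tau=m^{\nu-1/2}(1-L)^\nu y_\tau .
$$

Then $y'$ has the form (2), and $\zeta$ has bounded spectral density by (11). With $P_i=(\nu+1)m$, the system satisfies both assumptions and $\mu_\beta((\nu+1)m)=0$. For each series, the first $m$ coefficients in the regression for $y'$ are those of $\beta_s$. Moreover, $T$ low-frequency observations of $y'$ are functions of $T+\nu$ such observations of $y$. The lower bound therefore carries over. ∎

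**Proof of Theorem 4.** *Construction.* Let $y$ have the form (2), with $h=0$, $\nu=\lceil H+1/2\rceil$ and Gaussian white noise $\zeta$ scaled so that $\mathbb Ey_0^2=1$. The filter $(1+\dots+L^{m-1})^\nu$ has at most $\nu m$ coefficients, which sum to $m^\nu$. Hence $\mathbb E\zeta_0^2\le\nu$, and Assumption 2 holds. Let $x^{[1]}$ be an independent standard Gaussian white noise, and set

$$
x^{[2]}_\tau=\sum_{j=0}^{m-1}\kappa_jx^{[1]}_{\tau-j}+\eta y_\tau,\qquad\eta=\frac1{64\Lambda^2\sqrt m}.
$$

Here $\kappa_{m-1}=1$. The vector $\tilde\kappa=(\kappa_0,\dots,\kappa_{m-2})$ will be chosen in the Euclidean ball of radius $\varrho=1/(2\sqrt m)$, so that $\|\tilde\kappa\|_1\le1/2$.

The system is Gaussian with $\mu_\beta((\nu+1)m)=0$, so Assumption 1 holds with a constant that does not depend on $\kappa$ or $\eta$. Since $y_0$ is a linear function of $X_0$, we have $\varepsilon_0=0$.

*Every accurate forecast reveals $\kappa$.* Write $\beta=(b,f)$ with $b,f\in\mathbb R^m$, indexed from zero and extended by zeros. Then

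$$
\mathcal R(\beta)=\|b+\kappa*f\|^2+\mathbb E\Big(y_0-\eta\sum_{j}f_jy_{-j}\Big)^2.
$$

Let $f'=(0,f_1,\dots,f_{m-1})$. For $1\le j<m$, entry $m-1+j$ of $b+\kappa*f$ equals $f_j+\sum_{i\ge1}\kappa_{m-1-i}f_{j+i}$. Young's inequality therefore gives

$$
\|b+\kappa*f\|\ge\|f'\|/2. \tag{12}
$$

Suppose that $\mathcal R(\beta)\le1/4$. Then $\|f'\|\le1$ by (12). The second term of $\mathcal R(\beta)$ gives

$$
|1-\eta f_0|\le\tfrac12+\eta\|f'\|_1\le\tfrac12+\eta\sqrt m\le\tfrac34,
$$

so $f_0\ge1/(4\eta)$. Moreover, $\|b+f_0\kappa\|\le1/2+\|\kappa\|_1\|f'\|\le2$. Hence $\|\kappa+b/f_0\|\le8\eta$.

If $\beta\in V$, it follows that $\tilde\kappa$ is within $8\eta$ of the image of $V$ under projection on the first $m-1$ coordinates. This image has codimension $k\ge m-1-m/3\ge m/2$ in $\mathbb R^{m-1}$.

*Volume bound.* The points of the ball that are within $8\eta$ of this subspace lie in a product of two balls, with radii $\varrho$ and $8\eta$ and dimensions $m-1-k$ and $k$. A product of two balls of radius $\varrho$ lies in a ball of radius $\sqrt2\varrho$. These points therefore occupy a fraction of the ball's volume that is at most

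$$
2^{m/2}(8\eta/\varrho)^k\le2^{m/2}(4\Lambda^2)^{-m/2}=2^{-m/2}\Lambda^{-m}.
$$

The union over $\mathfrak V$ occupies a fraction of at most $2^{-m/2}<1$. Any $\tilde\kappa$ outside this union gives (iii).

*Conditioning.* We have

$$
\|\beta\|_\Sigma^2=\|b+\kappa*f\|^2+\eta^2\,\mathbb E\Big(\sum_jf_jy_{-j}\Big)^2\le C\|\beta\|^2,
$$

because $\eta^2m\le1$. Conversely, suppose that $\|\beta\|_\Sigma\le1$. Then $\|f'\|\le2$ by (12), $\eta|f_0|\le1+2\eta\sqrt m\le2$, and $\|b\|\le1+\tfrac32\|f\|$. Thus $\|\beta\|\le C/\eta$. It follows that $\Sigma$ is non-singular, with condition number at most $C\eta^{-2}\le C\Lambda^4m$. ∎
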